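# A Short Proof of Equilibrium Recovery for Sparse Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Ghoshal and Honorio that $\ell_{1,2}$-regularized logistic regression recovers the pure Nash equilibria of a polymatrix game, up to an error $\varepsilon$, from $O(m^4d^4\log(pd))$ observed profiles. Here $p$ is the number of players, $m$ the number of actions and $d$ the degree. We give a short proof for the same estimator, based on one concentration inequality and one convex function of a real variable. It divides $\varepsilon$ by four and needs $O(d^2\log p)$ samples, with the same dependence on curvature. The printed statement requires corrections. We show that each is necessary, except for a factor of at most $\sqrt2$ in the smallest admissible regularization parameter.

## 1 Introduction and Related Work

**Motivation.** Voting records and similar data show what strategic agents do, but not their payoffs. One would like to fit a game to such data and trust its equilibria without enumerating them. Theorem 1 of Ghoshal and Honorio (2018), cited below as GH, gives such a guarantee for sparse polymatrix games. Its proof takes seven lemmas. They involve McDiarmid's inequality, a matrix Chernoff bound, third derivatives of the loss, and separate estimates on and off the true support. We know of no later proof.

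**Related Work.** Honorio and Ortiz (2015) and Ghoshal and Honorio (2017) studied games with binary actions, and Garg and Jaakkola (2016) studied games on trees. Farrell (2015) and Molstad and Rothman (2020) bound the error of group-penalized multinomial regression under restricted eigenvalue conditions. Those bounds do not apply directly to GH, whose indicator features are collinear across groups. Wu et al. (2019) use centered interaction matrices, as we do, for data from a Markov random field.

Our tools have precedents. The closest is the analysis of the Cox model by Huang et al. (2013), from which we take the use of a derivative along a segment together with a multiplicative comparison of variances. Bach (2010) developed this kind of comparison for logistic regression. Entrywise control of an empirical quadratic form appears in van de Geer and Bühlmann (2009). Lemma 2 combines the usual decomposability argument (Negahban et al., 2012) with the orthogonal splitting of indicator blocks in Lim and Hastie (2015). The last step, from payoffs to equilibria, follows GH.

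**Our Contributions.** We prove the corrected theorem from three short lemmas. The only outside result is Hoeffding's inequality for vectors. We compare the estimator with a parameter that describes the true game but is chosen after seeing the estimator. This removes the collinearity, and completing one square then bounds the whole error. Remark 1 compares our statement with the printed one, and Section 5 justifies the differences. The proof does not depend on that section.

## 2 Notation and Problem Formulation

**Polymatrix games.** There are $p\ge2$ players. Player $i$ has $m_i$ actions, with $2\le m_i\le m$; players with a single action can be discarded. It has a set $\mathcal N_i$ of $d_i\le d$ neighbors, and its payoff in the true game $\mathcal G$ is
$$u^i(x)=u^{i,i}(x_i)+\sum_{j\in\mathcal N_i}u^{i,j}(x_i,x_j).$$

**Nash equilibria.** The *gain* of player $i$ from deviating to $a\ne x_i$ is $u^i(a,x_{-i})-u^i(x)$. The set $\varepsilon\text{-NE}(\mathcal G)$ consists of the profiles at which no gain exceeds $\varepsilon$. For $\varepsilon=0$ we write $\mathrm{NE}(\mathcal G)$.

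**Observation model.** We observe $n$ independent profiles from a distribution $\mathcal P$. GH require each equilibrium to be more likely than each non-equilibrium. Our proof does not need this, but our counterexamples satisfy it.

## 3 Method

We recall the estimator of GH for a fixed player $i$, omitting $i$ from the notation. A parameter $\theta$ has $p$ blocks: a vector $\theta_0\in\mathbb R^{m_i}$, and a matrix $\theta_j\in\mathbb R^{m_i\times m_j}$ for each player $j\ne i$. It assigns to the actions of $i$ the payoff vector
$$U_\theta(x)=\theta_0+\sum_{j\ne0}\theta_je_{x_j},$$
where the $e_a$ are standard basis vectors. The true parameter $\theta^*$ vanishes outside the blocks $S=\{0\}\cup\mathcal N_i$. Put $s=|S|=d_i+1$.

Let $\|\cdot\|$ denote the Euclidean or Frobenius norm, and let $\|\theta\|_{1,2}=\sum_j\|\theta_j\|$. Let $\sigma_\theta(x)$ be the probability vector proportional to $\exp U_\theta(x)$. The loss is $\ell(x;\theta)=-\log\sigma_\theta(x)_{x_i}$, and $L(\theta)$ is its sample average. The estimator is any
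$$\widehat\theta\in\operatorname*{argmin}_\theta\;L(\theta)+\lambda\|\theta\|_{1,2}.$$
The payoffs $U_{\widehat\theta}$ of the $p$ players define the learned game $\widehat{\mathcal G}$.

Write $\theta\sim\theta'$ if $U_\theta(x)-U_{\theta'}(x)$ is a multiple of the all-ones vector $\mathbf 1$ for every $x$. Equivalent parameters have the same loss and the same gains.

## 4 Sufficient Conditions

With $\sigma=\sigma_\theta(x)$ and $Q=\operatorname{diag}(\sigma)-\sigma\sigma^\top$, the derivatives of the loss in a direction $D$ are
$$\langle\nabla\ell,D\rangle=\langle\sigma-e_{x_i},U_D(x)\rangle,\qquad D^\top\nabla^2\ell\,D=U_D(x)^\top Q\,U_D(x)=\operatorname{Var}_{a\sim\sigma}U_D(x)_a.\tag{1}$$

Call $D$ *centered* if $D_0$, and every row and column of every other block, sums to zero. The bias and the curvature are
$$\nu=\max_{i,j}\|\mathbb E\nabla_{\theta_j}\ell(x;\theta^*)\|,\qquad C=\min_i\ \min_{D\text{ centered},\ \|D\|=1}D^\top\,\mathbb E\nabla^2\ell(x;\theta^*)\,D.$$
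Thus $C$ is the constant $C_{\min}$ of GH's Lemma 1, with the redundant directions removed. We assume $C>0$, which holds, for example, when $\mathcal P$ has full support. Always $C\le1/4$: in (1), take a $D$ whose only nonzero entries form a $2\times2$ checkerboard of $\pm1/2$.

Set $c_0=z_0=1$, and for $j\ne0$ set
$$c_j=\sqrt{1-1/m_j},\qquad z_j=(e_{x_j}-\mathbf 1/m_j)/c_j.$$
Each $z_j$ is a unit vector. For centered $D$ we have
$$U_D(x)=\sum_jc_jD_jz_j,\qquad\text{so}\qquad\|U_D(x)\|\le|D|:=\sum_jc_j\|D_j\|.\tag{2}$$
In particular, two entries of $U_D(x)$ differ by at most $\sqrt2\,|D|$.

Throughout this section, $\delta\in(0,1)$ and
$$2\left(\nu+\sqrt{\frac2n\log\frac{3p^2}{\delta}}\right)\le\lambda\le\frac{C}{48(d+1)}.\tag{3}$$

The three lemmas are proved in Appendix A. The first is the only probabilistic step, and it concerns only the point $\theta^*$.

**Lemma 1 (Gradient and Hessian bounds).** *With probability at least $1-\delta$, for every player and every centered $D$,*
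$$\langle\nabla L(\theta^*),D\rangle\ge-\tfrac57\lambda|D|,\qquad D^\top\nabla^2L(\theta^*)D\ge C\|D\|^2-\tfrac57\lambda|D|^2.$$

The second lemma is linear algebra. It centers the error and selects the description of the true game with which the estimator will be compared.

**Lemma 2 (Comparison parameter).** *There are a centered $D$ and a parameter $\theta'\sim\theta^*$ such that $\widehat\theta\sim\theta^*+D$ and*
$$\|\theta'\|_{1,2}-\|\widehat\theta\|_{1,2}\le2\sqrt s\,\|D\|-|D|.$$

Along the segment from $\theta'$ to $\widehat\theta$, Lemma 2 bounds the slope of the loss from above and Lemma 1 bounds it from below. The two bounds conflict if the error is large.

**Lemma 3 (Estimation error).** *On the event of Lemma 1, the error $D$ of Lemma 2 satisfies $|D|\le8s\lambda/C$.*

**Theorem 1.** *Assume (3), and let $\varepsilon=12(d+1)\lambda/C$. With probability at least $1-\delta$, the following hold.*

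*(i) $\mathrm{NE}(\widehat{\mathcal G})\subseteq\varepsilon\text{-NE}(\mathcal G)$ and $\mathrm{NE}(\mathcal G)\subseteq\varepsilon\text{-NE}(\widehat{\mathcal G})$.*

*(ii) Suppose that in $\mathcal G$ every deviation from an equilibrium loses at least $\varepsilon$, and every non-equilibrium admits a deviation gaining more than $\varepsilon$. Then $\mathrm{NE}(\widehat{\mathcal G})=\mathrm{NE}(\mathcal G)$.*

*Proof.* Since $\widehat\theta\sim\theta^*+D$, an estimated gain minus the corresponding true gain is a difference of two entries of $U_D(x)$. By (2) and Lemma 3, its absolute value is at most $8\sqrt2\,(d_i+1)\lambda/C\le\varepsilon$. So a gain that is nonpositive in either game is at most $\varepsilon$ in the other, which proves (i).

Under the hypothesis of (ii), all estimated gains at a true equilibrium are nonpositive. At every other profile, some estimated gain is positive. ∎

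**Remark 1 (Comparison with GH).** Put $A=C/(36m^2(d+1)^2)$. The printed theorem assumes
$$\lambda\ge\lambda_0:=2\left(\nu+\sqrt{\frac2n\log\frac{2p(d+1)}\delta}\right),\qquad n>\frac{2}{(A-\nu)^2}\log\frac{2p(d+1)}\delta,$$
with $\nu<A$ implicit, and a second lower bound on $n$ that we do not need. Its accuracy is $\varepsilon_{\rm GH}=48(d+1)\lambda/C=4\varepsilon$.

These hypotheses give $\lambda_0<2A\le C/(72(d+1))$. The left side of (3) is at most $\sqrt2\lambda_0$, so (3) holds on the whole nonempty interval
$$\sqrt2\,\lambda_0\le\lambda\le\frac C{48(d+1)}.$$
At its left end, $\varepsilon<17(d+1)\lambda_0/C$. Hence, at every sample size and confidence level allowed by GH, Theorem 1 gives a better accuracy than the best one stated there.

**Remark 2 (Sample complexity).** If $\nu\le C/(192(d+1))$, then (3) can be met with $n=O\big((d+1)^2C^{-2}\log(p/\delta)\big)$. The corresponding bound in GH has $m^4(d+1)^4$ in place of $(d+1)^2$.

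## 5 Necessary Corrections

Adding a constant to all entries of $\theta_0$ leaves the loss unchanged. The uncentered Hessian is therefore singular, and so is its restriction to the true support. Read literally, GH's theorem has $C_{\min}=0$ and is vacuous. This is why we center.

GH define $C_{\min}$ from the whole Hessian in their Lemma 1, and from its restriction to the support in their Lemma 5. Let $C_S$ be defined like $C$, but over centered directions supported on $S$. Part (d) below rules out this second reading.

**Proposition 1.** *Each statement below fails with probability greater than $\delta=0.1$ for some game and distribution that satisfy the observation model and GH's conditions on $\nu$, $n$ and $\lambda$.*

*(a) $\mathrm{NE}(\widehat{\mathcal G})=\varepsilon_{\rm GH}\text{-NE}(\mathcal G)$.*

*(b) $\mathrm{NE}(\widehat{\mathcal G})=\mathrm{NE}(\mathcal G)$, assuming only that deviations from equilibria to non-equilibria lose more than $\varepsilon_{\rm GH}$. Either inclusion can fail.*

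*(c) $\mathrm{NE}(\mathcal G)\subseteq\varepsilon_{\rm GH}\text{-NE}(\widehat{\mathcal G})$, with no upper bound on $\lambda$.*

*(d) $\mathrm{NE}(\widehat{\mathcal G})\subseteq\varepsilon_{\rm GH}\text{-NE}(\mathcal G)$, with $C_S$ in place of $C$, even for arbitrarily small $\lambda$.*

The examples are in Appendix B. GH print the equality in (a), but their proof argues for exactly the two inclusions of Theorem 1(i). Statement (b) is their exact recovery claim. Regarding (c), their appendix imposes $\lambda\le C^2/(3m^2(d+1)^2)$, which implies our upper bound because $C\le1/4$.

One change is not shown to be necessary: the logarithm in (3) contains $3p^2$ in place of $2p(d+1)$. GH take a union bound over the $d+1$ support blocks of each player and then use it for all $p$ blocks. We count all the blocks. We do not claim confidence $1-\delta$ for $\lambda$ between $\lambda_0$ and the left side of (3). By Remark 1, this costs nothing in sample size or attainable accuracy.

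**Concluding Remarks.** The proof uses $\mathcal P$ only through $\nu$ and $C$. As in GH, the guarantee needs $\nu$ to be small relative to $C$, and the observation model alone does not ensure this. It would be useful to know which natural noise models do.

## Appendix A Detailed Proofs

We use the following case of Pinelis (1994, Theorem 3.5). Let $\bar X$ be the average of $n$ independent copies of a Euclidean random vector $X$ with $\|X-\mathbb EX\|\le b$. Then, for $t\ge0$,
$$\Pr\{\|\bar X-\mathbb EX\|\ge t\}\le2e^{-nt^2/(2b^2)}.\tag{4}$$

**Proof of Lemma 1 (Gradient and Hessian bounds).** Let $\Lambda=\log(3p^2/\delta)$ and $t=2\sqrt{\Lambda/n}$. Condition (3) gives $\sqrt2\nu+t\le\lambda/\sqrt2$, and also $\nu\le1/384$ because $C\le1/4$.

At $\theta^*$, put $X_j=(\sigma-e_{x_i})z_j^\top$ and $Y_{jk}=Q\otimes z_jz_k^\top$. By (1) and (2), for centered $D$,
$$\langle\nabla\ell,D\rangle=\sum_jc_j\langle X_j,D_j\rangle,\qquad D^\top\nabla^2\ell\,D=\sum_{j,k}c_jc_k\operatorname{vec}(D_j)^\top Y_{jk}\operatorname{vec}(D_k),\tag{5}$$
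where $\operatorname{vec}$ lists entries row by row.

We have $\|X_j\|\le\sqrt2$. The vector $X_0$ is the gradient block $\nabla_{\theta_0}\ell$. For $j\ne0$, the matrix $c_jX_j$ is $\nabla_{\theta_j}\ell$ with its row means removed. Hence $\|\mathbb EX_j\|\le\nu/c_j\le\sqrt2\nu$.

Write $q_k=\sum_a\sigma_a^k$. Cauchy–Schwarz gives $q_2^2\le q_3$, so
$$\|Y_{jk}\|^2=\|Q\|^2=q_2-2q_3+q_2^2\le q_2-q_2^2\le\tfrac14.$$

Apply (4) to $X_j$ with $b=\sqrt2(1+\nu)$, and to $Y_{jk}$ with $b=1$. Except with probability $2p^2e^{-\Lambda}+2p^3e^{-2\Lambda}\le\delta$, all players and blocks satisfy
$$\|\bar X_j\|\le\sqrt2\nu+(1+\nu)t,\qquad\|\bar Y_{jk}-\mathbb EY_{jk}\|\le t.$$
Both bounds are at most $(1+\nu)\lambda/\sqrt2\le5\lambda/7$. Averaging (5) over the sample and using the definition of $C$ proves the lemma. ∎

**Proof of Lemma 2 (Comparison parameter).** Two operations preserve $\sim$:

- subtracting a constant from any column of any block;
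- subtracting $w\mathbf 1^\top$ from a block $j\ne0$ while adding $w$ to block $0$.

Let $\Delta=\widehat\theta-\theta^*$, and for $j\neq0$ let $w_j$ be the vector of row means of $\Delta_j$. Move every $w_j$ to block $0$, then subtract all column means. The result is a centered $D\sim\Delta$. Removing means is an orthogonal projection, so
$$m_j\|w_j\|^2+\|D_j\|^2\le\|\Delta_j\|^2\qquad(j\ne0).$$
For $j\notin S$ we have $\Delta_j=\widehat\theta_j$. Since $1/m_j+c_j^2=1$, Cauchy–Schwarz gives
$$\|w_j\|+c_j\|D_j\|\le\|\widehat\theta_j\|\qquad(j\notin S).\tag{6}$$

Now consider $\widehat\theta-D\sim\theta^*$. Each of its blocks $j\notin S$ equals $w_j\mathbf 1^\top$ plus a matrix with constant columns. Delete these blocks and add their $w_j$ to block $0$, obtaining $\theta'\sim\theta^*$. By the triangle inequality and (6),
$$\begin{aligned}\|\theta'\|_{1,2}-\|\widehat\theta\|_{1,2}&\le\sum_{j\in S}\|D_j\|+\sum_{j\notin S}\big(\|w_j\|-\|\widehat\theta_j\|\big)\\&\le\sum_{j\in S}(1+c_j)\|D_j\|-|D|\;\le\;2\sqrt s\,\|D\|-|D|.\qquad∎\end{aligned}$$

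**Proof of Lemma 3 (Estimation error).** Consider the convex function
$$\varphi(t)=L(\theta^*+tD)=L\big((1-t)\theta'+t\widehat\theta\big).$$
Optimality of $\widehat\theta$ and convexity of the norm give, for $0\le t<1$,
$$\varphi(1)-\varphi(t)\le\lambda(1-t)\big(\|\theta'\|_{1,2}-\|\widehat\theta\|_{1,2}\big).$$
The left side is at least $(1-t)\varphi'(t)$. By Lemma 2,
$$\varphi'(t)\le\lambda\big(2\sqrt s\,\|D\|-|D|\big).\tag{7}$$

Let $r=8s\lambda/C$, which is at most $1/6$ by (3). Suppose $|D|>r$, and put $\tau=r/|D|<1$. For $0\le t\le\tau$, the entries of $U_{tD}(x)$ differ by at most $\sqrt2r$. Therefore, entrywise,
$$\sigma_{\theta^*+tD}(x)\ge e^{-\sqrt2r}\sigma_{\theta^*}(x)\ge\tfrac34\sigma_{\theta^*}(x).$$
Since $\operatorname{Var}Z=\min_c\mathbb E(Z-c)^2$, formula (1) gives $\varphi''(t)\ge\frac34\varphi''(0)$. Hence $\varphi'(\tau)\ge\varphi'(0)+\frac34\tau\varphi''(0)$.

Multiply this by $\tau$, and apply (7) and Lemma 1. With $y=\tau\|D\|$ we obtain
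$$\lambda(2\sqrt s\,y-r)\ge-\tfrac57\lambda r+\tfrac34\big(Cy^2-\tfrac57\lambda r^2\big).$$
Rearranging and completing the square in $y$ gives
$$\lambda r\left(\frac27-\frac{15}{28}r\right)\le2\lambda\sqrt s\,y-\frac34Cy^2\le\frac{4s\lambda^2}{3C}=\frac{\lambda r}6.$$
As $r\le1/6$, the left side is at least $\frac{11}{56}\lambda r>\frac16\lambda r$, a contradiction. ∎

## Appendix B Details of the Counterexamples

This appendix proves Proposition 1. All actions lie in $\{0,1\}$. Given a quadratic polynomial $\Phi$, pay each player the terms of $\Phi$ that involve it, and take $\mathcal P\propto e^\Phi$. Then $\nu=0$, and the equilibria are the local maxima of $\Phi$.

A player's payoff difference between actions $1$ and $0$ is an affine function $F(\xi)=\beta_0+\sum_j\beta_j(\xi_j)$ of the *context* $\xi=x_{-i}$. The estimate $\widehat F$ minimizes the logistic loss plus $\lambda R(F)/\sqrt2$, where $R(F)$ is the least value of $|\beta_0|+\sum_j\|\beta_j\|$ over representations of $F$.

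The Hessian form is $\sum_\xi w(\xi)F(\xi)^2$, with *weight* $w(\xi)$ within a factor $2$ of $\min_a\mathcal P(a,\xi)$. So if the contexts of weight $\Omega(\omega)$ affinely span a set of coordinates, the curvature on those coordinates is $\Omega(\omega)$. Implied constants are absolute, and $n$ is always taken large.

**Part (a).** Take $\Phi=x_1x_2+\gamma(x_1+x_2)$ with $\gamma>0$ small, and choose $\lambda$ so that $\varepsilon=\gamma/2$. Theorem 1(ii) gives $\mathrm{NE}(\widehat{\mathcal G})=\{11\}$ with probability at least $0.9$. But $\varepsilon_{\rm GH}=2\gamma$, so $00\in\varepsilon_{\rm GH}\text{-NE}(\mathcal G)$.

**Part (b).** Take $\Phi=bx_1x_2+\gamma(x_1+x_2)$ with $b=\pm1$, and take $\lambda$ so small that $\varepsilon_{\rm GH}<1/2$. At $\gamma=0$ the sample counts $n_{00},n_{01},n_{10}$ are exchangeable. Thus $n_{00}$ is strictly the largest of them with probability tending to $1/3$. For fixed large $n$, this probability exceeds $0.3$ for all sufficiently small $\gamma\ge0$.

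Intersect this event with that of Lemma 1, on which $\widehat F(1)\ne0$. We have
$$|F(1)|\le R(F)\le\sqrt{F(0)^2+F(1)^2}.$$
So at $F(0)=0$, $F(1)=\widehat F(1)$, the penalty has zero derivative in $F(0)$. The loss of player 1 has derivative $(n_{00}-n_{10})/(2n)>0$ there. Convexity gives $\widehat F(0)<0$, and likewise for player 2. Hence $00$ is a strict equilibrium of $\widehat{\mathcal G}$ with probability above $0.2$.

If $b=-1$ and $\gamma=0$, the true equilibria are $00,01,10$, and the last two are lost. If $b=1$ and $\gamma>0$, the only true equilibrium is $11$, so $00$ is spurious. In both games, deviating from an equilibrium to a non-equilibrium loses at least $1$.

**Part (c).** For large $M$, take
$$\Phi=-M(x_1+x_2+x_3)+(M+1)x_1(x_2+x_3)-2x_2x_3,\qquad\lambda=\sqrt M\,e^{-M}.$$
The equilibria $000,110,101$ are the three most likely profiles. Every profile except $000$ has probability $O(e^{-M})$, and every profile except $011$ has probability $\Omega(e^{-M})$. Each player thus has three contexts of weight $\Omega(e^{-M})$. It follows that $C=\Omega(e^{-M})$ and $\varepsilon_{\rm GH}=O(\sqrt M)$.

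With high probability, all sample frequencies are within a factor $2$ of $\mathcal P$. For player 1, the constant function $-M$ then has objective value $(1+o(1))\lambda M/\sqrt2$ as $M\to\infty$. This bounds both the penalty of $\widehat F$ and its loss at $000$, so
$$R(\widehat F)\le(1+o(1))M,\qquad\widehat F(00)\le-(1-o(1))M.$$
Every affine $F$ satisfies
$$F(10)+F(01)-4F(00)=-2\beta_0+\sum_{j=2,3}\big(\beta_j(1)-3\beta_j(0)\big)\le\sqrt{10}\,R(F).$$
Hence $\widehat F(10)+\widehat F(01)\le-0.8M$. At one of the true equilibria $110$ and $101$, player 1 has estimated gain at least $0.4M>\varepsilon_{\rm GH}$.

**Part (d).** Under $\mathcal P_0$, let $x_1,x_2$ be independent fair bits. Given them, let $x_3,x_4$ be independent with log-odds $Mk$ and $3Mk$, where $k=2x_1+2x_2-1$. Then $\log\mathcal P_0$ is quadratic and has no $x_3x_4$ term. Add four players with actions $g_1,\dots,g_4$, and set
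$$\Phi=\log\mathcal P_0(x)+\rho x_4+\sum_lg_l-3M\big[(g_1+g_2)(1-x_1)+g_3x_3+g_4x_4\big],\qquad\rho=\lambda e^{3.5M}.$$
Take $M$ large, then $\lambda$ small, then $n$ large. The assertions about estimates below hold with probability tending to one.

Add also two players who act uniformly and independently of everything else, and who play matching pennies for stakes $\lambda^2$. The game now has no pure equilibrium, so the observation model holds trivially. Moreover $\nu=O(\lambda^2)$, and the estimated payoffs of these two players vanish.

*Curvature.* With $g=0$, the following contexts have weight $\Omega(e^{-3M})$:

- for player 1, $(x_2,x_3,x_4)\in\{111,101,010,001\}$, and symmetrically for player 2;
- for players 3 and 4, $(x_1,x_2)\in\{00,10,01\}$, with the other of the two playing $x_1+x_2$.

The same bound holds when $g_1$ or $g_2$ is switched on in player 1's first context. For players 3 and 4, it holds when any one $g_l$ is switched on in a suitable listed context. Each $g_l$ has a single neighbor, both of whose actions carry weight $\Omega(e^{-3M})$. Thus $C_S=\Omega(e^{-3M})$. Player 4 has this curvature on all functions not involving $x_3$.

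*Error of player 4.* The true payoff difference is $F=3M(k-g_4)+\rho$. Let $v=x_3-x_1-x_2$, and write
$$E=\widehat F-F=\alpha v+E',$$
where $E'$ does not involve $x_3$. The contexts with $v\ne0$ have total weight $\Theta(e^{-4M})$.

Since $\mathcal P$ has full support, the proof of Theorem 1 shows that all gains are estimated within $1/4$. By the mean value theorem, the derivative of the population loss at $\widehat F$ in a direction $W$ is then $\langle E,W\rangle_*=\sum_\xi\bar w(\xi)E(\xi)W(\xi)$, with $\bar w=\Theta(w)$. The sample derivative converges to it uniformly in $\widehat F$.

The norm $R$ is at least the sum of the absolute slopes divided by $\sqrt2$, so $R(F)\ge15M/\sqrt2$. On the other hand,
$$R(F+6Mv)=R\big(3M(2x_3-1-g_4)+\rho\big)\le(3\sqrt2+3)M+\rho.$$
By convexity, the derivative of $R$ at $\widehat F$ in direction $v$ is at most $-1/2$. Optimality of $\widehat F$ therefore gives
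$$\langle E,v\rangle_*\ge\lambda/3,\qquad|\langle E,E'\rangle_*|=O(\lambda\|E'\|_\infty).$$
The second relation and the curvature bound give $\|E'\|_\infty=O(\lambda e^{3M}+e^{-M}|\alpha|)$. The first then forces $\alpha>0$ and $\alpha=\Omega(\lambda e^{4M})$.

*A spurious equilibrium.* Consider $x=1000$, $g=1111$. Each of the first eight players other than player 4 loses at least $1$ by deviating, and so best responds in $\widehat{\mathcal G}$. The last two players are indifferent in $\widehat{\mathcal G}$. For player 4 we have $v=-1$, so $\widehat F=\rho-\alpha+E'<0$. This profile is therefore an equilibrium of $\widehat{\mathcal G}$. Yet player 4's true gain is $\rho=\lambda e^{3.5M}$, which exceeds $48(d+1)\lambda/C_S=O(\lambda e^{3M})$. ∎
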